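# Limits of the Less-Noisy Converse for Interference Networks

Claude

*Autonomous unpublished manuscript*

## The Chained Sum-Rate Bound Fails by a Worst-Case Factor of Order √K

***Abstract:*** **Farsani bounded the sum-rate capacity of interference networks whose receivers form a less-noisy sequence. For two receivers, his bound follows from an unconditional bound with an auxiliary variable. We study the $K$-receiver form $G$ of that expression for finite-alphabet memoryless networks. For arbitrary message sets, the sum-rate capacity is at most $2\sqrt K\,G$. For every $K$, some $K$-user interference channel has sum-rate capacity at least $\sqrt K\,G/8>0$. Explicit three-user channels already exceed $G$ by any factor below $5/4$. For private-message broadcast channels and networks with cumulative message sharing, $G$ equals Farsani's bound, so dropping his hypotheses costs a factor of order exactly $\sqrt K$ in the worst case. In the other direction, for two-receiver networks with layered message sets, which include interference channels, $G$ is the smallest subadditive outer bound that is tight on degraded networks.**

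# I. INTRODUCTION

An interference network has several transmitters, receivers $Y_1,\dots,Y_K$, and a set of independent messages. Let $M_j$ collect the messages wanted by receiver $j$ and by no receiver of larger index. Farsani [1, Th. 5] proved that, under a sequence of less-noisy conditions, the sum-rate capacity $C$ is at most

$$F=\sup\sum_{j=1}^K I(M_j;Y_j\mid M_{>j}). \tag{1}$$

This extends his result for degraded networks [2]; see also [4]. For two receivers, he deduces it from the unconditional bound

$$C\le \sup\big[I(M_1;Y_1\mid Z,M_2)+I(Z,M_2;Y_2)\big] \tag{2}$$

of [3] and [1, (25)], a relative of the Körner–Marton bound [5]. The less-noisy condition serves only to remove $Z$. For more receivers, the conditions enter at every step of the proof.

*The chained bound:* The natural way to improve the theorem is to prove the $K$-receiver form of (2), namely that $C$ is at most

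$$G=\sup\sum_{j=1}^K I(Z_j,M_j;Y_j\mid Z_{>j},M_{>j}). \tag{3}$$

Since $G=F$ under the less-noisy conditions, this would imply [1, Th. 5]. For broadcast channels it would remove the hypotheses altogether. We show that this improvement is false for every $K\ge3$, and that the worst ratio $C/G$ lies between $\sqrt K/8$ and $2\sqrt K$. We also show that, for interference channels, no subadditive outer bound that is tight on degraded networks can go below (2). None of this contradicts a theorem of [1].

Multi-letter codes are known to beat the Han–Kobayashi and Marton inner bounds [7], [8], and the two-receiver UV outer bound is known to be loose [6]. Those results concern two receivers, where no code exceeds (3). The closest unconditional converse is Tuninetti's [9], which gives each receiver the outputs of all the preceding receivers. Our converse reveals only a random subset of about $\sqrt K$ outputs. We know of no earlier determination of how far $C$ can exceed (3).

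Our examples align interference by repetition, an idea from blind and ergodic interference alignment [10], [11]. Here the states are i.i.d. and unknown to the transmitters. Measuring a network by what it adds to a second network follows the potential capacities of Winter and Yang [12]. That parallel interference channels can benefit from joint coding goes back to Cadambe and Jafar [13].

Section II gives definitions and basic lemmas. Section III settles the two-receiver case. Section IV proves the $2\sqrt K$ outer bound, constructs the matching example, and treats three receivers.

# II. PRELIMINARIES

All alphabets are finite, channels are memoryless, and logarithms are base 2. Capacity is defined with vanishing average error. We write $X$ for the tuple of inputs. The *level* of a message is the largest index of a receiver that wants it, so $M_j$ consists of the messages of level $j$.

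If $N$ and $D$ have the same terminals and message sets, then $N\times D$ uses both channels in parallel, with independent noise. A network is *degraded* if $X\to Y_1\to\cdots\to Y_K$ is a Markov chain.

***Definition 1:*** A *design* assigns independent finite-valued random variables to the messages, and makes each input a function of the variables held by its transmitter. The quantity $F(N)$ is the supremum (1) over designs. This is the bound [1, (75)], whose time-sharing variable does not affect the supremum.

A *chain* for a design is a sequence of finite-valued variables $A_1,\dots,A_{K+1}$ such that $A_j$ determines $(M_j,A_{j+1})$ for $j\le K$, and $A_1\to X\to(Y_1,\dots,Y_K)$ is a Markov chain. Put

$$\Phi(A)=\sum_{j=1}^K I(A_j;Y_j\mid A_{j+1}),\qquad G(N)=\sup\Phi(A),\qquad G^\infty(N)=\sup_n\frac{G(N^n)}n,$$

where the first supremum is over designs and chains. Making $A_{K+1}$ constant never decreases $\Phi$. Hence $G$ is (3), with $A_j=(Z_{\ge j},M_{\ge j})$.

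***Definition 2:*** A network is *cumulative* if there is one private message per receiver and each transmitter holds exactly $M_{\ge j}$ for some $j$. It is *layered* if every level contains a message, and each message is held by some transmitter that holds no message of a lower level.

Private-message broadcast channels are cumulative. Classical interference channels and the multiple-access interference networks of [1] are layered.

We use three known results.

***Lemma 1)*** **[2]** *If $D$ is degraded, then $C(D)=F(D)$.*

***Lemma 2)*** **[16, App. B]** *Any finite-valued pair $(U,V)$ can be realized with $V=\phi(U,R)$, where $R$ is finite-valued and independent of $U$.*

***Lemma 3)*** **[14, Th. 2 and Par. 7, 39–40]** *Consider $m$ distinct lines and $n$ distinct points in three-dimensional space over a field of characteristic $p>(6n)^{1/3}$. If no plane contains more than $\sqrt m$ of the lines, then there are at most $4.57\,mn^{1/3}+6.76\,n$ incidences.*

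The next lemma collects the elementary properties of $G$.

***Lemma 4)***

*a) For every network, $C\le G^\infty$ and $F\le G$.*

*b) Under the less-noisy conditions [1, (74)], and in particular for degraded networks, $G=F$.*

*c) For cumulative networks, $G=F$.*

*d) If $K=2$, then $G(N_1\times\cdots\times N_n)\le\sum_tG(N_t)$. Hence $G^\infty=G$.*

*Proof of Lemma 4)* a) The chain $A_j=M_{\ge j}$ gives $F\le G$. A code of length $n$ is a design for $N^n$, so Fano's inequality gives $C\le G^\infty$.

b) When $A_{K+1}$ is constant, the chain rule gives

$$\Phi(A)=\sum_{j=1}^K I(M_j;Y_j\mid M_{>j})+\sum_{j=2}^K\big[I(A_j;Y_j\mid M_{\ge j})-I(A_j;Y_{j-1}\mid M_{\ge j})\big]. \tag{4}$$

The less-noisy conditions, in their conditional form [1, (77)], make each bracket nonpositive.

c) Take $A_{K+1}$ constant. By Lemma 2, write $A_j=\phi_j(A_{j+1},R_j)$ with $R_1,\dots,R_K$ independent. An input that is a function of $M_{\ge j}$ is a function of $A_j$, and hence of $R_{\ge j}$. Thus the $R_j$ form a design. The law of $X$ given $R_{\ge j}$ depends only on $A_j$, so $I(R_j;Y_j\mid R_{>j})=I(A_j;Y_j\mid A_{j+1})$.

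d) This is the argument behind (2). With $Z_t=(A_2,Y_1^{t-1},Y_{2,t+1}^n)$, the Csiszár–Körner identity reads

$$H(Y_1^n\mid A_2)-H(Y_2^n\mid A_2)=\sum_t\big[H(Y_{1,t}\mid Z_t)-H(Y_{2,t}\mid Z_t)\big].$$

Adding $H(Y_2^n)-H(Y_1^n\mid X^n)$ gives

$$\Phi(A)\le\sum_t\big[I(Z_t;Y_{2,t})+I(X_t;Y_{1,t}\mid Z_t)\big]\le\sum_tG(N_t).\qquad\blacksquare$$

# III. Networks with Two Receivers

In [1], the variable $Z$ in (2) is treated as an obstacle to achievability. We show that, for layered networks, its full value is achieved once a suitable degraded network is placed in parallel. The argument works for any number of receivers, so we give it in that form.

***Theorem 1)*** *Let $N$ be layered, and let $D$ range over degraded networks with the same terminals and message sets. Then*

$$\sup_D\big[C(N\times D)-C(D)\big]=G^\infty(N), \tag{5}$$

$$\sup_D\big[C(N\times D)-F(N\times D)\big]=G^\infty(N)-F(N). \tag{6}$$

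*Proof of Theorem 1)* **Converse.** Let $Y_j'$ be the outputs of $D$, and let $A$ be a chain for $N\times D$. By degradedness,

$$I(A_j;Y_j,Y_j'\mid A_{j+1})=I(A_j;Y'_j\mid A_{j+1})+I(A_j;Y_j\mid A_{j+1},Y'_{\ge j}).$$

The first terms sum to at most $G(D)=C(D)$, by Lemmas 1 and 4b. The variables $B_j=(A_j,Y'_{\ge j-1})$, with $Y'_0$ constant, form a chain for $N$. The second terms sum to at most $\Phi(B)$. Therefore

$$G(N\times D)\le G(N)+C(D). \tag{7}$$

Applying this to $N^n$ and $D^n$ gives $C(N\times D)\le G^\infty(N)+C(D)$. Independent designs give $F(N\times D)\ge F(N)+C(D)$. This proves "$\le$" in (5) and (6).

**Construction.** Fix a design and a chain $A$ for $N^n$, with $A_{K+1}$ constant. By Lemma 2, $A_1$ is a function of $M=(M_1,\dots,M_K)$ and an independent variable. Append that variable to a message variable of level 1. Without changing $\Phi(A)$, we may then assume that $A_1=M$ and $A_j=a_j(M)$ for functions $a_j$.

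Restrict each message variable to its support. Identify the range of $a_j$ with a cyclic group of order $\alpha_j$, and put $c=\sum_{j\le K}\log\alpha_j$.

For each message, choose a transmitter that holds it and holds no message of lower level. A *slot* is the following channel.

- Each chosen transmitter enters a value of the corresponding message variable. Call the resulting tuple $m$.
- For each $j$, one transmitter chosen at level $j$ also enters $W_j\in\mathbb Z_{\alpha_j}$.
- Receiver $j$ always sees $(m_{>j},W_{>j})$. If the slot is *open*, it also sees $(W_j+a_j(m),\,a_{j+1}(m))$.

Let $D$ consist of $k$ slots. At each use they are all open with probability $\epsilon$ and all closed otherwise, and the receivers see which. Let $D_1$ be the always-open version. Each output determines the next, so both networks are degraded.

**Single-letter values.** Consider any design $\hat M$ for $D_1$, and let $\mathbf a_j$ list the values of $a_j$ in the $k$ slots. The entries of level at least $j$ are functions of $\hat M_{\ge j}$. Hence

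$$I(\hat M_j;Y'_j\mid\hat M_{>j})\le k\log\alpha_j+H(\mathbf a_{j+1}\mid\hat M_{>j})-H(\mathbf a_j\mid\hat M_{\ge j}).$$

The sum telescopes, so $C(D_1)=F(D_1)\le kc$. A closed slot shows receiver $j$ only a function of $\hat M_{>j}$. Conditioning on whether the slots are open, and using (7), we obtain

$$C(D)\le\epsilon kc,\qquad F(N\times D)\le\epsilon kc+(1-\epsilon)F(N)+\epsilon G(N). \tag{8}$$

**Coding.** Take $kn$ uses of $N\times D$, and split the uses of $N$ into $k$ blocks of length $n$. In block $b$, use an independent copy of the design $M$. Enter that same copy in slot $b$ of all $kn$ uses of $D$. Use a fresh uniform $W_j$ each time, regarded as part of a message variable of level $j$.

Receiver $j$ now sees all variables of higher level. Code over this super-channel with independent random codebooks, treating lower levels as noise. Level $j$ is then a multiple-access channel with independent inputs, so the sum in (1) is achievable for this design. A receiver that wants a message of level $l>j$ knows all codewords of levels at least $l$, and can simulate receiver $l$ to decode it.

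Suppose slot $b$ is open $u\ge1$ times. Block $b$ then contributes

$$u\log\alpha_j+H(Y_j^n,A_{j+1}\mid M_{>j})-H(Y_j^n,A_j\mid M_{\ge j})$$

at level $j$. These contributions sum to $uc+\Phi(A)$. If $u=0$, the contribution is nonnegative. Since $\mathbb Eu=\epsilon kn$,

$$C(N\times D)\ge\epsilon kc+\big(1-(1-\epsilon)^{kn}\big)\frac{\Phi(A)}n.$$

Compare this with (8), let $k\to\infty$ and then $\epsilon\to0$, and take the supremum over $n$ and $A$. ■

***Corollary 1)*** *Fix layered message sets with two receivers.*

*a) Consider the functions $B\ge C$ that satisfy $B(N\times N')\le B(N)+B(N')$ and equal $C$ on degraded networks. The bound (2) is the smallest of them.*

*b) The bound $C\le F$ holds for $N\times D$ for every degraded $D$ if and only if*

$$I(U;Y_2\mid M_2)-I(U;Y_1\mid M_2)\le F(N)-I(M_1;Y_1\mid M_2)-I(M_2;Y_2) \tag{9}$$

*for every design and every $U$ with $(U,M)\to X\to(Y_1,Y_2)$.*

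*Proof of Corollary 1)* By Lemmas 1 and 4, $G$ has the properties in a). Any $B$ with these properties satisfies $C(N\times D)\le B(N)+C(D)$, so $B\ge G$ by (5). By (4), condition (9) says that $G(N)=F(N)$. Thus b) follows from (6) and Lemma 4d. ■

So the less-noisy inequality may be violated at a design by as much as that design falls short of optimal. No further relaxation survives parallel composition with degraded networks.

# IV. Multi-Receiver Networks

## IV.A) An outer bound without less-noisy conditions

Bounding the receivers one at a time gives $C\le KG$. The factor can be reduced to order $\sqrt K$.

***Theorem 2)*** *For every network with $K$ receivers and arbitrary message sets,*

$$C\le G^\infty\le2\sqrt K\,G.$$

*Proof of Theorem 2)* All three quantities depend only on the marginal channels. We may therefore assume that the outputs are conditionally independent given the inputs.

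Fix a design and a chain $A$ for $N^n$. For $J\subseteq\{1,\dots,K\}$, define

$$T_j=(Y_k^n:k\in J,\ k\ge j),\qquad r_j=I(A_j;Y_j^n\mid A_{j+1}),\qquad \ell_j=I(A_j;T_{j+1}\mid A_{j+1}).$$

By the chain rule,

$$r_j\le\ell_j+I(A_j;Y_j^n\mid A_{j+1},T_{j+1}). \tag{10}$$

We first show that

$$\sum_{j\in J}I(A_j;Y_j^n\mid A_{j+1},T_{j+1})\le nG. \tag{11}$$

Fix a time $t$. Let $L_j=Y_j^{t-1}$ for $j\in J$, and let $L_j$ be constant otherwise. Put

$$B_j=(A_j,T_j,L_{j-1}),\qquad 1\le j\le K+1.$$

Since $T_j$ determines $L_j$, the variable $B_j$ determines $B_{j+1}$. Let $\tilde Y_1,\dots,\tilde Y_K$ be the outputs of a fresh use of the channel with input $X_t$. Then $B$ is a chain for that use.

The tuple $(A_j,B_{j+1})$ does not contain $Y_{j,t}$. By conditional independence, its joint law with $Y_{j,t}$ equals its joint law with $\tilde Y_j$. Hence

$$\sum_{j\in J}I(A_j;Y_{j,t}\mid A_{j+1},T_{j+1},Y_j^{t-1})=\sum_{j\in J}I(A_j;\tilde Y_j\mid B_{j+1})\le\Phi(B)\le G.$$

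Summing over $t$ proves (11).

Next we bound the total leakage $\sum_j\ell_j$. For every $k$,

$$I(X^n;Y_k^n\mid A_{k+1})\le\sum_tI(A_1;Y_{k,t}\mid A_{k+1})\le nG,$$

because $(A_1,\dots,A_1,A_{k+1},\dots,A_{K+1})$ is a chain at each time. Therefore

$$\begin{aligned}\sum_{j=1}^K\ell_j&=\sum_{k\in J}\sum_{j<k}I(A_j;Y_k^n\mid A_{j+1},T_{k+1})=\sum_{k\in J}I(A_1;Y_k^n\mid A_k,T_{k+1})\\&\overset{(a)}\le\sum_{k\in J}I(X^n;Y_k^n\mid A_{k+1})\le|J|\,nG.\end{aligned} \tag{12}$$

Step (a) holds because conditioning reduces entropy and $H(Y_k^n\mid A_1,T_{k+1})=H(Y_k^n\mid X^n)$.

Now include each receiver in $J$ independently with probability $\theta$. The number $\ell_j$ depends only on the part of $J$ above $j$, so it is independent of the event $j\in J$. Sum (10) over $j\in J$ and take expectations. By (11) and (12),

$$\theta\sum_jr_j\le nG+\theta\,\mathbb E\sum_j\ell_j\le nG(1+\theta^2K).$$

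Taking $\theta=K^{-1/2}$ gives $\Phi(A)\le2\sqrt K\,nG$. ■

## IV.B) A matching example

***Theorem 3)*** *For every $K\ge64$ and every prime $q$, there is a $K$-user interference channel with*

$$C\ge0.379\,(1-1/q)\sqrt K\log q,\qquad G\le3\log q+(K+1)\log K+4K.$$

*Both estimates hold for every ordering of the receivers. They remain true if the transmitters are given any of each other's messages.*

Let $n$ be the least integer with $d:=\binom n2\ge K$. Then $n<\sqrt{2K}+2$. The inputs are $X_j\in\mathbb F_q$. Receiver $j$ observes

$$Y_j=(S_j,\beta_j,V_j),\qquad V_j=f_{j,S_j}(X)+\beta_jX_j. \tag{13}$$

The states $S_j\in\{1,\dots,d\}$ and gains $\beta_j\in\mathbb F_q$ are uniform and independent. The fixed functions $f_{j,s}:\mathbb F_q^K\to\mathbb F_q$ come from the next lemma. Its proof adapts the standard argument that random functions are good extractors.

***Lemma 5)*** *The functions can be chosen so that, for every law $\mu$ of $X$,*

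$$\sum_{j=1}^K\big[\log q-H(V_j\mid S_j,\beta_j)\big]\le\log q+K+3Kq\max_x\mu(x). \tag{14}$$

*Proof of Lemma 5)* Let $\mathcal T$ be the set of functions $g:\mathbb F_q\to\{1,2,\dots\}$ with $\sum_yg(y)\le2q$. Then $|\mathcal T|=\binom{2q}q\le4^q$. For any law $\nu$ on $\mathbb F_q$, the function $g=\lfloor q\nu\rfloor+1$ belongs to $\mathcal T$ and satisfies

$$\log q-H(\nu)\le\mathbb E_\nu\log g. \tag{15}$$

Put $m=Kd$ and $a=K\log q+m$. Choose all values $f_{j,s}(x)$ independently and uniformly. Fix $b\in\mathbb F_q$ and a family $(g_{j,s})\in\mathcal T^m$, and define

$$w(x)=\sum_{j,s}\log g_{j,s}\big(f_{j,s}(x)+bx_j\big),\qquad W=\sum_x\big(w(x)-a\big)^+.$$

The $q^K$ variables $w(x)$ are independent, and $\mathbb E2^{w(x)}\le2^m$. Hence

$$\mathbb E2^W\le(1+q^{-K})^{q^K}\le e,\qquad \Pr(W>3mq)\le e\,2^{-3mq}.$$

There are at most $q4^{mq}$ choices of $b$ and $(g_{j,s})$, and $eq2^{-mq}<1$. So we can fix functions for which $W\le3mq$ for every choice.

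Given $\mu$ and $b$, apply (15) to the law of each $f_{j,s}(X)+bX_j$. This gives

$$\sum_{j,s}\big[\log q-H(f_{j,s}(X)+bX_j)\big]\le\mathbb E_\mu w\le a+3mq\max_x\mu(x).$$

Average over $b$ and divide by $d\ge K$. ■

*Proof of Theorem 3)* **Achievability.** Every transmitter repeats each symbol $n$ times. Receiver $j$ sees some state twice with probability

$$1-\prod_{i<n}(1-i/d)\ge1-e^{-1}.$$

At the first such pair of times, the gains differ with probability $1-1/q$. Subtracting the two outputs then cancels $f_{j,s}(X)$ and reveals $X_j$.

These events do not depend on the inputs, so each user has an erasure channel. Thus

$$C\ge\frac Kn(1-e^{-1})(1-1/q)\log q.$$

For $K\ge64$ we have $n\le(\sqrt2+\tfrac14)\sqrt K$, which gives the stated rate.

**The bound on $G$.** We use only that the chain is nested and that $A_1$ determines $X$. The argument therefore covers all orderings and all forms of message sharing.

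Let $\tau$ be the largest $j\le K$ for which $P_{X|A_j}(X\mid A_j)>1/(Kq)$. It exists because $j=1$ qualifies, and it is a function of $A_1$. Since $H(\tau)\le\log K$,

$$\Phi(A)\le K\log K+\sum_jI(A_j;Y_j\mid A_{j+1},\tau). \tag{16}$$

Condition on $\tau=k$, which leaves the channel law unchanged, and divide the receivers into three groups.

1. For $j<k$, data processing and the chain rule bound the sum of the terms by $H(X\mid A_k,\tau=k)$. Given $A_k$, fewer than $Kq$ values of $X$ are compatible with $\tau=k$. So this sum is at most $\log(Kq)$.

2. The term $j=k$ is at most $\log q$.

3. For $j>k$, the term is at most $\log q-H(V_j\mid S_j,\beta_j,A_{k+1},\tau=k)$, because $A_{k+1}$ determines $A_j$.

For $k<K$, let $\mu_{a,k}$ be the law of $X$ given $A_{k+1}=a$ and $\tau=k$. By the maximality of $\tau$,

$$\Pr(\tau=k\mid A_{k+1}=a)\,\max_x\mu_{a,k}(x)\le\frac1{Kq}.$$

Multiplying by $\Pr(A_{k+1}=a)$ and summing gives

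$$\sum_{k<K}\sum_a\Pr(\tau=k,A_{k+1}=a)\max_x\mu_{a,k}(x)\le\frac1q.$$

Apply (14) to each $\mu_{a,k}$. On average, the third group contributes at most $\log q+4K$. Substituting the three estimates in (16) completes the proof. ■

***Corollary 2)*** *For every $K$, each of the following suprema, taken over networks with a positive denominator, lies between $\sqrt K/8$ and $2\sqrt K$:*

*a) the supremum of $C/G$ over $K$-user interference channels, or over all $K$-receiver networks;*

*b) the supremum of $C/F$ over $K$-receiver private-message broadcast channels, or over all cumulative $K$-receiver networks.*

*Proof of Corollary 2)* The upper bounds follow from Theorem 2 and Lemma 4c. For $K\ge64$, let $q\to\infty$ in Theorem 3 and note that $0.379/3>1/8$. For b), first merge the transmitters into one. For $K<64$, parallel noiseless links give the ratio $1$. ■

## IV.C) Three receivers already suffice

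For small $K$, Theorem 3 leaves open whether $G$ is an outer bound. We now show that it fails at $K=3$, for a many-to-one channel of the kind considered in [1, Sec. IV.B].

Let $p\equiv3\pmod4$ be prime, and write $\mathbb F_{p^2}=\mathbb F_p(i)$ with $i^2=-1$. Real parts and conjugates have their usual meanings. Let $\omega$ be uniform on the $p+1$ solutions of $\omega\bar\omega=1$, drawn afresh at each use. The inputs lie in $\mathbb F_{p^2}$, and

$$Y_1=\operatorname{Re}X_1,\qquad Y_2=\operatorname{Re}X_2,\qquad Y_3=(\omega,\ X_3+X_1+\omega X_2). \tag{17}$$

***Theorem 4)*** *The interference channel (17) satisfies*

$$C\ge\tfrac52\log p,\qquad G\le2\log p+29.$$

*The same holds for its cumulative version, in which transmitter $j$ holds $M_{\ge j}$ and $G=F$.*

The bound on $G$ rests on the following entropy inequality.

***Lemma 6)*** *For every joint law of $(X_1,X_2)$, with $\omega$ independent of this pair,*

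$$H(X_1+\omega X_2\mid\omega)\ge H(\operatorname{Re}X_2)+H(\operatorname{Re}X_1\mid X_2)-29.$$

*Proof of Lemma 6)* Call $\mathcal S\subseteq\mathbb F_{p^2}^2$ *thin* if its elements have at most $p$ distinct second coordinates. For $x\in\mathcal S$, put

$$r_{\mathcal S}(x,\omega)=\big|\{x'\in\mathcal S:x_1'+\omega x_2'=x_1+\omega x_2\}\big|.$$

For a thin set, this number is at most $p$.

**Step 1.** *Every nonempty thin $\mathcal S$ with $|\mathcal S|\le p^2$ contains an $x$ with $\mathbb E_\omega\log r_{\mathcal S}(x,\omega)\le14$.*

Suppose not. Take a union of translates $\mathcal S+(a,0)$, adding them one at a time until the union $\mathcal S^*$ has $m\ge p^2$ elements. Then $m\le2p^2$ and $\mathcal S^*$ is thin. Every $x\in\mathcal S^*$ lies in one of the translates, so $\mathbb E_\omega\log r_{\mathcal S^*}(x,\omega)>14$.

We convert rotations to lines, in the manner of Elekes and Sharir [17]. The values of $\omega$ other than $-1$ are $\omega_t=(1+it)/(1-it)$ for $t\in\mathbb F_p$. Associate with $x$ the line

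$$\ell_x=\big\{\big(t,\ (1-it)x_1+(1+it)x_2\big):t\in\mathbb F_p\big\}\subset\mathbb F_p^3.$$

Distinct elements give distinct lines. Two lines meet at parameter $t$ exactly when $x_1+\omega_tx_2=x_1'+\omega_tx_2'$. They are parallel exactly when this equality holds with $\omega=-1$. Distinct elements with the same second coordinate therefore give skew lines. So no plane contains more than $p\le\sqrt m$ of the lines of $\mathcal S^*$.

Let $r\ge2^9$. The number of points lying on at least $r$ of these lines is at most $mp/r\le2p^3/r<p^3/6$. Apply Lemma 3 to those points and divide by $mp$. For uniform $(x,t)\in\mathcal S^*\times\mathbb F_p$, this gives

$$\Pr\big(r_{\mathcal S^*}(x,\omega_t)\ge r\big)\le4.57\,(2/r)^{1/3}+6.76/r\le8r^{-1/3}.$$

Consequently,

$$\mathbb E\log r_{\mathcal S^*}(x,\omega_t)\le9+\int_9^\infty8\cdot2^{-u/3}\,du<13.4.$$

The remaining value $\omega=-1$ adds at most $(\log p)/(p+1)<0.4$. The overall average is thus below 14, a contradiction.

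**Step 2.** *If $X=(X_1,X_2)$ is supported on a thin set of size at most $p^2$, then $H(X)\le H(X_1+\omega X_2\mid\omega)+29$.*

Remove elements from the set one at a time, always choosing an element supplied by Step 1. Let $\mathcal S_x$ be the set just before $x$ is removed, and put $\rho=r_{\mathcal S_X}(X,\omega)$. Then $\mathbb E\log\rho\le14$.

For a given $\omega$, distinct elements with the same value of $x_1+\omega x_2$ have distinct values of $\rho$. Hence $(\omega,X_1+\omega X_2,\rho)$ determines $X$. Comparing the law of $\rho$ with the law $6/(\pi^2r^2)$ on the positive integers gives

$$H(\rho)\le2\,\mathbb E\log\rho+\log(\pi^2/6)<29,$$

which proves the claim.

**Step 3.** Given an arbitrary law, generate it as follows, using Lemma 2 with fresh independent variables $R$ and $R'$. Draw $U=\operatorname{Re}X_2$ and set $X_2=\phi(U,R)$. Then draw $U'=\operatorname{Re}X_1$ from its law given $X_2$, and set $X_1=\phi'(X_2,U',R')$.

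Given $(R,R')$, the pair $X$ is supported on a thin set of size at most $p^2$. Moreover,

$$H(X\mid R,R')=H(U)+H(U'\mid X_2).$$

Apply Step 2 conditionally on $(R,R')$, and use the fact that conditioning reduces entropy. ■

*Proof of Theorem 4)* In both versions of the network, $A_3$ determines $X_3$, and $A_2$ determines $(X_2,A_3)$. Therefore

$$\Phi(A)\le2\log p-H(X_1+\omega X_2\mid\omega,A_3)+H(Y_2\mid A_3)+H(Y_1\mid X_2,A_3).$$

Lemma 6, applied for each value of $A_3$, gives $G\le2\log p+29$.

For achievability, take two uses with states $\omega$ and $\omega'$. Transmitter 1 sends $(u,iu)$ and transmitter 2 sends $(v,i\bar v)$, where $u$ and $v$ are uniform. Receivers 1 and 2 recover $u$ and $v$ respectively, so each obtains $2\log p$ bits.

The interference at receiver 3 is $z=u+\omega v$ and $z'=iu+i\omega'\bar v$. The combination $y=z+iz'=\omega v-\omega'\bar v$ satisfies

$$y^p=\bar y=-\bar\omega\,\bar\omega'\,y.$$

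Given the states, $y$ therefore takes at most $p$ values, and $(z,z')$ takes at most $p^3$ values. With uniform inputs, and treating interference as noise, user 3 obtains at least $4\log p-3\log p$ bits. The total is $5\log p$ bits in two uses. ■

***Remarks:***

1. Adding users with constant outputs shows that $C\le G$ fails for every $K\ge3$.
2. For $K=2$, the equality $G=F$ implies $C\le F$. By Theorem 4, this implication fails for $K=3$. The less-noisy conditions of [1] thus do more than eliminate the single-letter auxiliaries.
3. The proof of Lemma 6 needs the base field to be prime. The corresponding incidence bound fails over quadratic extensions [14], [15].

## CONCLUSION

For layered two-receiver networks, the bound (2) is the best subadditive outer bound that is tight on degraded networks. Condition (9) is the exact relaxation of the less-noisy hypothesis that survives parallel composition with such networks.

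For three or more receivers, the chained form of (2) is not an outer bound. It becomes one after multiplication by $2\sqrt K$, and the order $\sqrt K$ cannot be reduced. For cumulative networks, the same factor measures the cost of deleting the less-noisy conditions from [1, Th. 5].

The sharp constant between $1/8$ and $2$ remains undetermined. Our examples use large finite alphabets, and we make no claim about Gaussian networks.
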